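# BIAS OPTIMALITY UNDER A RANDOM HORIZON FOR MULTICHAIN MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bias-optimal policy is meant to maximize the total reward of a long run. We ask how much it loses when the run ends at a random time, and which bias-optimal policy should then be used. For every finite Markov decision process (MDP) and every horizon distribution with finite mean, we expand the optimal total reward into a gain term, a bias term, and a third term built from bias offsets. The error is at most a constant times the sum of the absolute second differences of the horizon probabilities. The third term depends only on the successive extreme values of these probabilities, and it is earned by switching among bias-optimal policies at their turning points. For a Poisson horizon with mean $N$ it is asymptotically $\kappa/\sqrt{2\pi N}$, with $\kappa$ explicit, and a Blackwell-optimal policy earns none of it. In the ergodic case one should use the smallest bias offset while the probabilities rise and the largest while they fall.

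**Keywords:** Markov decision processes, Bias optimal, Bias offset, Random horizon

## 1. INTRODUCTION

Cao and Zhang (2005) derive policy iteration for multichain bias optimality from a formula for the difference of two biases. They motivate the criterion as maximizing total expected reward. Their formula contains a third vector besides the gain and the bias, the *bias offset*, which serves there as a tool for improving the bias.

A total reward requires a horizon, and a controller who knows the horizon can exploit the last few steps. Suppose instead that only the probability $f_n$ of stopping at each time $n$ is known. How much does a bias-optimal policy lose, and do the bias offsets tell us which one to use?

The classical rule is to take the largest offset, and it can be wrong. Suppose that a controller may either idle or run a three-step loop with rewards $-1,2,-1$. Both policies are bias optimal. Idling has the larger offset and is optimal for every discount factor. However, a loop started at time $n$ earns $f_{n+2}-f_{n+1}$ in expectation, so looping pays as long as $f$ rises.

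The existing results of this precision concern special nonincreasing $f$. A geometric horizon is equivalent to discounting, where the value has a Laurent expansion (Blackwell, 1962; Miller & Veinott, 1969). Optimality under uniform and iterated Cesàro averaging of the horizon is treated in (Denardo & Miller, 1968; Sladký, 1974), and the resulting hierarchy of criteria is developed without discounting in (Cao & Zhang, 2008). For general random horizons there are optimality equations and turnpike theorems (Iida & Mori, 1996), and complexity results for the worst horizon with a given mean (Chatterjee & Doyen, 2021). For general stage weights, Renault (2014) identifies the limit value and Neyman (2023) obtains robustly near-optimal policies. For a patient controller, both results are at the level of the gain. We know of no earlier result that identifies the term after the bias for a general horizon.

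This paper makes three contributions. First, we find that term for all finite MDPs, including multichain and periodic ones, with an error bound that is uniform over horizon distributions. Second, we find the sharp coefficient in the loss of the best bias-optimal policy, and show that no strategy improves on it without knowing the distribution. Third, the same proof refines Renault's limit theorem, for finite MDPs, to a two-term expansion.

Section 2 collects the basic facts. Section 3 gives a difference formula for the total reward. Section 4 proves the expansion and gives an algorithm. Section 5 determines the loss of a bias-optimal policy, Section 6 treats ergodic MDPs, and Section 7 concludes.

## 2. FUNDAMENTAL THEORY

Consider an MDP with states $S=\{1,\dots,M\}$, finite action sets, rewards $r(i,a)$ and transition probabilities $p_a(i,j)$. Write $P_au(i)=\sum_jp_a(i,j)u(j)$. Inequalities and maxima of vectors are componentwise, $\|\cdot\|$ is the maximum norm, and $e$ is the vector of ones. The letter $K$, whose value may change from line to line, and all constants in $O(\cdot)$ depend only on the MDP.

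A *strategy* may be randomized and history dependent. It generates states $X_n$ and state-action pairs $Z_n$, $n\ge0$. A *policy* is a stationary deterministic strategy. A policy $d$ has a transition matrix $P_d$ with Cesàro limit $P_d^*$. For a function $\phi$ of pairs we write $\phi_d(i)=\phi(i,d(i))$. The gain, bias and bias offset of $d$ are determined by

$$\eta_d=P_d^*r_d,\quad g_d=r_d-\eta_d+P_dg_d,\quad w_d=-g_d+P_dw_d,\quad P_d^*g_d=P_d^*w_d=0.$$

We shall use the fact that

$$H\ge P_dH\ \Longrightarrow\ H\ge P_d^*H,\ \text{ with equality at the recurrent states of } d. \tag{1}$$

The inequality follows by iterating and averaging, and the equality from $P_d^*(H-P_d^*H)=0$.

Let $\eta^*$ and $g^*$ be the optimal gain and bias, and let $D_{-1}$ and $D_0$ be the sets of gain-optimal and bias-optimal policies. Put

$$\alpha(i,a)=\eta^*(i)-P_a\eta^*(i),\qquad \beta(i,a)=\eta^*(i)+g^*(i)-r(i,a)-P_ag^*(i).$$

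Every finite MDP has a policy $\hat d\in D_0$, with offset $\hat w$, for which the following *bias optimality conditions* hold (Veinott, 1966; Cao & Zhang, 2005, Theorems 2 and 4):

$$\alpha(i,a)\ge0, \tag{2}$$

$$\beta(i,a)\ge0\quad\text{if }\alpha(i,a)=0, \tag{3}$$

$$g^*(i)+\hat w(i)\ge P_a\hat w(i)\quad\text{if }\alpha(i,a)=\beta(i,a)=0. \tag{4}$$

A pair is *conserving* if $\alpha=\beta=0$ there. A strategy is conserving if it uses only such pairs. As in (Denardo, 1970) and (Cao & Zhang, 2005, Section 5), we regard

$$c(i,a)=-g^*(i)$$

as a new reward. Let $\Theta$ be the finite set of stationary distributions of the recurrent classes of policies in $D_0$. For $d\in D_0$, every row of $P_d^*$ is a mixture of elements of $\Theta$.

The next two lemmas are standard in substance.

**Lemma 1.** (a) Every conserving policy has $P_d^*c_d\le0$, and $D_0$ is the set of conserving policies with $P_d^*c_d=0$. For $d\in D_0$, the vector $w_d$ is the bias of $d$ for the reward $c$.

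(b) Let $\theta$ be the stationary distribution of a recurrent class of a conserving policy $\pi$. If $\theta c_\pi=0$, then $\theta\in\Theta$.

*Proof.* (a) A bias-optimal policy is conserving, by the equations for its gain and bias. A conserving policy satisfies $P_d\eta^*=\eta^*$ and $r_d=\eta^*+g^*-P_dg^*$. Hence $\eta_d=\eta^*$ and $g_d=g^*+P_d^*c_d$. Since $g_d\le g^*$, the assertions follow.

(b) Let $d$ agree with $\pi$ on the given class and with $\hat d$ elsewhere. Every other recurrent class of $d$ is a recurrent class of $\hat d$. Thus $P_d^*c_d=0$, and $d\in D_0$. □

**Lemma 2.** Let $\phi$ be a reward on the conserving pairs such that $P_d^*\phi_d\le0$ for every conserving policy. Then there is a vector $u$ with $\|u\|\le K\|\phi\|$ and

$$\phi(i,a)\le u(i)-P_au(i)\quad\text{for all conserving pairs.} \tag{5}$$

*Proof.* Let $\eta'\le0$ and $g'$ be the optimal gain and bias of the MDP with the conserving actions and the reward $\phi$. By (2) and (3) for this MDP, $g'+L\eta'$ satisfies (5) for large $L$. Adding a multiple of $e$ makes this solution nonnegative.

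The nonnegative solutions of (5) therefore form a nonempty polyhedron containing no line, which has a vertex. The vertex solves a nonsingular system of $M$ active constraints. The matrix of this system belongs to a finite set independent of $\phi$, and its right side has norm at most $\|\phi\|$. □

## 3. TOTAL REWARD DIFFERENCE

Let $\tau$ be a random horizon in $\{0,1,\dots\}$, independent of the controlled process and not revealed in advance. Assume $m=E\tau<\infty$, and put

$$f_n=\Pr(\tau=n),\qquad q_n=\Pr(\tau>n),\qquad Q_n=\sum_{k>n}q_k.$$

The total reward of a strategy $\sigma$ and the optimal total reward are the following vectors, indexed by the initial state:

$$V^\sigma=E^\sigma\sum_{n<\tau}r(Z_n)=\sum_{n\ge0}q_nE^\sigma r(Z_n),\qquad V^*=\sup_\sigma V^\sigma.$$

With $\Delta f_n=f_{n+1}-f_n$, define

$$\rho(f)=\sum_{n\ge0}(\Delta f_n)^+,\qquad \varepsilon(f)=\sum_{n\ge0}|\Delta^2f_n|,\qquad b_n=\sum_{k\ge n}|\Delta f_k|.$$

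Note that $f_n\le b_n$, that $b_n\downarrow0$, and that $|\Delta f_n|\le\varepsilon(f)$. If $f$ is a fixed smooth shape stretched over $N$ steps, then its total rise $\rho(f)$ is at most of order $1/N$, while $\varepsilon(f)$ is of order $1/N^2$.

**Lemma 3.** For every strategy $\sigma$,

$$V^\sigma-m\eta^*-g^*=E^\sigma\sum_{n\ge0}\big[f_nc(Z_n)-q_n\beta(Z_n)-Q_n\alpha(Z_n)\big]. \tag{6}$$

*Proof.* By the definitions of $\alpha$ and $\beta$,

$$Er(Z_n)=E\eta^*(X_n)+Eg^*(X_n)-Eg^*(X_{n+1})-E\beta(Z_n),$$

$$E\eta^*(X_n)=\eta^*-\sum_{k<n}E\alpha(Z_k). \tag{7}$$

By (2) and (7), $\sum_kE\alpha(Z_k)\le2\|\eta^*\|$, so all the series converge absolutely. Multiply the first identity by $q_n$ and sum, using $\sum q_n=m$, $q_0=1-f_0$ and $q_{n-1}-q_n=f_n$. □

Nonconserving actions can be profitable when the end is imminent. The next lemma bounds their total benefit. Let

$$U_n(i)=\sup E\Big[\sum_{k\ge n}f_kc(Z_k)\,\Big|\,X_n=i\Big],$$

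where the supremum is over conserving strategies started at time $n$.

**Lemma 4.** $0\le V^*-m\eta^*-g^*-U_0\le K\varepsilon(f)e$.

*Proof.* The first inequality follows from (6).

By (4), $c(i,a)\le\hat w(i)-P_a\hat w(i)$ on conserving pairs, with equality under $\hat d$. Summation by parts gives $\|U_n\|\le2\|\hat w\|b_n$. Hence

$$f_nc(i,a)+P_aU_{n+1}(i)-U_n(i)\le K_0b_n$$

for all pairs, where $K_0=\|c\|+4\|\hat w\|$. For conserving pairs the left side is at most zero, by dynamic programming.

By (2) and (3), we can fix a positive integer $L$, depending only on the MDP, such that

$$\beta+\tfrac12(L-1)\alpha\ge K_0/L$$

on all nonconserving pairs. Let $T\le\infty$ be the first $n$ with $q_n<Lb_n$.

For $n<T$ we have $q_{n+k}\ge q_n-kb_n\ge q_n(1-k/L)$, so $Q_n\ge\frac12(L-1)q_n$. On nonconserving pairs, therefore,

$$q_n\beta+Q_n\alpha\ge q_nK_0/L\ge K_0b_n.$$

Thus, for $n<T$ and every pair $(i,a)$, the bracket in (6) is at most $U_n(i)-P_aU_{n+1}(i)$. If $T=\infty$, telescoping finishes the proof.

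If $T<\infty$, the terms with $n<T$ contribute at most $U_0+Kb_Te$. Since $\beta\ge-K\alpha$ on all pairs, the remaining terms contribute at most

$$\|c\|(f_T+q_T)+Kq_T\sum_nE\alpha(Z_n)\le Kb_T$$

from each initial state. It remains to bound $b_T$, which we do by a discrete Landau–Kolmogorov argument. For every integer $k\ge2$,

$$k\,\Delta f_n=f_{n+k}-f_n-\sum_{j=0}^{k-2}(k-1-j)\Delta^2f_{n+j}.$$

Summing absolute values over $n\ge T$ gives

$$kb_T\le2(f_T+q_T)+k^2\varepsilon(f)\le2(L+1)b_T+k^2\varepsilon(f).$$

The choice $k=2L+3$ yields $b_T\le K\varepsilon(f)$. □

## 4. TURNING POINT ALGORITHM

For a number $x\ge0$ and a vector $F$, define

$$R_xF=\max_{d\in D_0}\{xw_d+P_d^*F\}. \tag{8}$$

The expression in braces is the payoff from running $d$ to its steady state with reward $xc$ and then receiving $F$. The operator $R_x$ is monotone, and

$$\|R_xF-R_yF'\|\le\|F-F'\|+K|x-y|. \tag{9}$$

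Call a vector $G$ *$x$-excessive* if $G(i)\ge xc(i,a)+P_aG(i)$ on all conserving pairs. Part (a) below is a finite-state counterpart of the description of the vanishing discount limit by Mather measures in (Davini et al., 2016). Part (c) is the reason why only the extreme values of $f$ will matter.

**Lemma 5.** (a) $R_xF$ is the least $x$-excessive vector $G$ such that $\theta G\ge\theta F$ for all $\theta\in\Theta$. A single policy attains (8) at all states.

(b) $R_xR_xF=R_xF$.

(c) If $F$ is $y$-excessive and $z$ lies between $x$ and $y$, then $R_xR_zF=R_xF$.

*Proof.* (a) Suppose $G$ has the two properties, and let $d\in D_0$. Then $G-xw_d\ge P_d(G-xw_d)$. By (1), $G-xw_d\ge P_d^*G\ge P_d^*F$. Hence $G\ge R_xF$. It now suffices to find $d\in D_0$ such that $xw_d+P_d^*F$ has both properties.

Let $x>0$. Consider the MDP with the conserving actions and the reward

$$r'(i,a)=xc(i,a)+P_aF(i)-F(i). \tag{10}$$

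By Lemma 1, its optimal gain is zero and its set of gain-optimal policies is $D_0$. The bias of $d\in D_0$ in this MDP is $xw_d+P_d^*F-F$. Choose $d$, with bias $g'$ and offset $w'$, satisfying (2)–(4) for this MDP, and put $G=g'+F$. Condition (3) reads

$$\beta'(i,a)=G(i)-xc(i,a)-P_aG(i)\ge0,$$

so $G$ is $x$-excessive.

Let $\theta\in\Theta$ belong to a recurrent class of $\pi\in D_0$. Then $\theta\beta'_\pi=-x\theta c_\pi=0$, so $\beta'_\pi$ vanishes on the class. By (4), $g'+w'\ge P_\pi w'$ there. Multiplying by $\theta$ gives $\theta g'\ge0$, that is, $\theta G\ge\theta F$.

For $x=0$, take a policy that works along a sequence $x\downarrow0$ and pass to the limit.

(b) Put $G=R_xF$. Part (a) gives $R_xG\le G$. Also $R_xG$ is $x$-excessive and $\theta R_xG\ge\theta G\ge\theta F$ on $\Theta$, so $R_xG\ge G$.

(c) Put $G=R_xF$ and $H=R_zF$. Since $\theta H\ge\theta F$ on $\Theta$, (8) gives $R_xH\ge G$. Write $z=(1-\lambda)x+\lambda y$ with $0\le\lambda\le1$. The vector $(1-\lambda)G+\lambda F$ is $z$-excessive, and its $\theta$-mean lies between $\theta F$ and $\theta G$. By (a) it dominates $H$, so $\theta H\le\theta G$ on $\Theta$. Applying (a) again gives $R_xH\le G$. □

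We next show that one application of $R_x$ solves the control problem over a whole interval on which $f$ is monotone. The error does not depend on the length of the interval or on the size of the terminal reward.

**Lemma 6.** Let $f$ be monotone on $[s,t]$, where $s<t<\infty$, and put $x=f_s$ and $y=f_t$. Suppose that

$$\max_{s\le n<t}|\Delta f_n|\le\delta,\qquad\sum_{n=s}^{t-2}|\Delta^2f_n|\le\delta.$$

Let $F$ satisfy $R_yF=F$, and put $G=R_xF$. For a conserving strategy started at time $s$, let

$$J=E\Big[\sum_{n=s}^{t-1}f_nc(Z_n)+F(X_t)\Big].$$

(a) Every conserving strategy has $J\le G+K\delta e$.

(b) A policy $d\in D_0$ with $G=xw_d+P_d^*F$ has $\|J-G\|\le K\delta$.

*Proof.* By Lemma 5, $F$ is $y$-excessive and $G$ is $x$-excessive. By (9),

$$\|F-G\|\le K|x-y|. \tag{11}$$

(a) If $x=y$, then $f$ is constant on $[s,t]$ and $G=F$, so $J\le G$. Assume $x\ne y$, and put

$$h=\frac{F-G}{|y-x|},\qquad\lambda_n=\frac{f_n-x}{y-x},\qquad H_n=(1-\lambda_n)G+\lambda_nF.$$

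Then $\|h\|\le K$, $\theta h\le0$ on $\Theta$, and $H_{n+1}-H_n=|\Delta f_n|h$. On conserving pairs define the nonnegative slacks

$$\xi_G(i,a)=G(i)-xc(i,a)-P_aG(i),\qquad \xi_F(i,a)=F(i)-yc(i,a)-P_aF(i).$$

Let $z=\max(x,y)>0$. Let $\xi=\xi_G$ if $z=x$, and $\xi=\xi_F$ otherwise. Put

$$\gamma=\min(1,\xi/z),\qquad \ell_n=f_n-\min(x,y).$$

In the combination $(1-\lambda_n)\xi_G+\lambda_n\xi_F$, the coefficient of $\xi$ is $\ell_n/|y-x|\ge\ell_n/z$. Hence, on conserving pairs,

$$\begin{aligned}f_nc+P_aH_{n+1}-H_n&=|\Delta f_n|P_ah-(1-\lambda_n)\xi_G-\lambda_n\xi_F\\&\le|\Delta f_n|P_ah-\ell_n\gamma.\end{aligned} \tag{12}$$

We claim that Lemma 2 applies to $\phi(i,a)=P_ah(i)-K_1\gamma(i,a)$, for some $K_1$ depending only on the MDP. Let $\theta$ be the stationary distribution of a recurrent class of a conserving policy $\pi$. Then $\theta\phi_\pi=\theta h-K_1\theta\gamma_\pi$, and there are two cases.

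- If $\theta c_\pi=0$, then $\theta\in\Theta$ by Lemma 1(b). Hence $\theta\phi_\pi\le0$.
- Otherwise $\theta\xi_\pi/z=-\theta c_\pi>0$. At some state $i$ of the class, $\xi_\pi(i)/z\ge-\theta c_\pi$, and so $\theta\gamma_\pi\ge\theta(i)\min(1,-\theta c_\pi)$. There are finitely many triples $(\pi,\theta,i)$, so this is bounded below by a positive constant of the MDP. Since $\|h\|\le K$, a fixed large $K_1$ makes $\theta\phi_\pi\le0$.

This proves the claim. As $\|\phi\|\le K$, we obtain $u$ with $\|u\|\le K$ and $P_ah\le K_1\gamma+u-P_au$ on conserving pairs. Substitute this in (12), take expectations and sum:

$$J-G\le E\sum_{n=s}^{t-1}|\Delta f_n|\big(u(X_n)-u(X_{n+1})\big)+\sum_{n=s}^{t-1}\big(K_1|\Delta f_n|-\ell_n\big)^+e.$$

By summation by parts, the first term has norm at most $3\|u\|\delta$. An index $n$ contributes to the second term only if $\ell_n<K_1\delta$. In that case $\ell_n$ and $\ell_{n+1}$ both lie in $[0,(K_1+1)\delta]$. Since $\ell$ is monotone, the numbers $|\Delta f_n|=|\ell_{n+1}-\ell_n|$ sum to at most $(K_1+1)\delta$ over these indices. This proves (a).

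(b) Write $P=P_d$, $w=w_d$, $l=t-s$ and $H=F-yw$. Since $c_d=w-Pw$, summation by parts gives

$$J=xw+\sum_{k=0}^{l-1}\Delta f_{s+k}P^{k+1}w+P^lH.$$

As $G=xw+P^*H$, it follows that

$$J-G=\sum_{k=0}^{l-1}\Delta f_{s+k}P^{k+1}w+P^l(H-P^*H). \tag{13}$$

Because $P^*w=0$, we have $w=(I-P)v$ with $v=(I-P+P^*)^{-1}w$. Another summation by parts bounds the sum in (13) by $3\|v\|\delta$.

Since $F$ is $y$-excessive, $H\ge PH$. By (1), $H-P^*H$ vanishes at recurrent states. Moreover,

$$H-P^*H=F-G+(x-y)w,$$

which has norm at most $K|x-y|\le Kl\delta$ by (11). The probability of being in a transient state after $l$ steps decays geometrically in $l$. Hence the last term of (13) is $O(\delta)$, uniformly in $l$. □

We now compose the operators. If $F$ is in the range of $R_y$, then Lemma 5(b) and (9) give $\|R_xF-F\|\le K|x-y|$. Therefore

$$\|R_{f_n}\cdots R_{f_k}0\|\le K\Big(f_k+\sum_{j=n}^{k-1}|\Delta f_j|\Big)\le Kb_n.$$

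The operators are nonexpansive and $b_n\to0$. Hence the limits $\Phi_n=\lim_{k\to\infty}R_{f_n}\cdots R_{f_k}0$ exist, and

$$\Phi_n=R_{f_n}\Phi_{n+1},\qquad\|\Phi_n\|\le Kb_n. \tag{14}$$

Write $\Phi(f)=\Phi_0$ and $\Phi_\infty=0$. By Lemma 5(c) and backward induction on $s$,

$$\Phi_s=R_{f_s}\Phi_t\quad\text{whenever } f \text{ is monotone on }[s,t]. \tag{15}$$

Passing to the limit extends (15) to $t=\infty$.

Define the *turning points* of $f$ as follows. Put $n_0=0$. If $n_j$ is finite, let $n_{j+1}\le\infty$ be the largest $t$ such that $f$ is monotone on $[n_j,t]$, and put $x_j=f_{n_j}$. Also let

$$w^*=R_10=\max_{d\in D_0}w_d,$$

and let $d^*\in D_0$ attain this maximum. Any Blackwell-optimal policy is such a $d^*$ (Miller & Veinott, 1969). If $n_{j+1}<\infty$, let $d_j$ attain the maximum in $\Phi_{n_j}=R_{x_j}\Phi_{n_{j+1}}$. If $n_{j+1}=\infty$, let $d_j=d^*$.

When there is a last finite turning point $n_k$, these objects are computed by the *Turning Point Algorithm*:

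1. Find $\eta^*$, $g^*$ and the conserving actions.
2. Find $w^*$ and $d^*$. Set $\Phi_{n_k}=x_kw^*$ and $d_k=d^*$.
3. For $j=k-1,\dots,0$, compute $\Phi_{n_j}=R_{x_j}\Phi_{n_{j+1}}$ and $d_j$.
4. Use $d_j$ at the times $n_j\le n<n_{j+1}$.

Each evaluation of $R_x$ is one run of the bias optimality policy iteration of Cao and Zhang (2005) on the reward (10). All quantities compared in that run are affine in $x$, so $x=0$ is handled by making the comparisons as for an arbitrarily small $x>0$. The number of runs depends on the number of turning points and not on the length of the horizon.

**Theorem 1.** For every finite MDP there is a constant $K$ such that, for every horizon distribution $f$ with finite mean $m$,

$$\|V^*-m\eta^*-g^*-\Phi(f)\|\le K\varepsilon(f). \tag{16}$$

Moreover,

$$\Phi(f)=\max_{\pi_0,\pi_1,\ldots\in D_0}\ \sum_jx_j\,P_{\pi_0}^*\cdots P_{\pi_{j-1}}^*w_{\pi_j}. \tag{17}$$

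The strategy that uses $d_j$ on $[n_j,n_{j+1})$ is within $K\varepsilon(f)$ of optimal from every initial state.

*Proof.* By (15), $\Phi_{n_j}\ge x_jw_\pi+P_\pi^*\Phi_{n_{j+1}}$ for all $\pi\in D_0$, with equality for $d_j$. Iterating and using $\Phi_n\to0$ gives (17). The series converges because $\sum_jx_j\le1$.

Put $\delta_j=\sum_{n_j\le n<n_{j+1}}|\Delta^2f_n|$, so that $\sum_j\delta_j=\varepsilon(f)$. We check that $|\Delta f_n|\le\delta_j$ for $n_j\le n<n_{j+1}$. If $t=n_{j+1}$ is finite, its maximality gives $\Delta f_n\,\Delta f_t\le0$, and so

$$|\Delta f_n|\le|\Delta f_n-\Delta f_t|\le\delta_j.$$

If $n_{j+1}=\infty$, the bound follows from $\Delta f_t\to0$.

Thus Lemma 6 applies on each finite interval $[n_j,n_{j+1}]$, with $\delta=\delta_j$, $F=\Phi_{n_{j+1}}$ and $G=\Phi_{n_j}$. Its hypothesis on $F$ follows from (14) and Lemma 5(b). If there is a last, infinite interval, apply the lemma on $[n_j,t]$ with $F=f_tw^*$ and $G=x_jw^*$, and let $t\to\infty$. Here $d^*$ meets the hypothesis of part (b), since $P_{d^*}^*w^*=0$.

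Condition on the history at each $n_j$ and add the estimates. Part (a) gives $U_0\le\Phi(f)+K\varepsilon(f)e$. Part (b) gives $E\sum_nf_nc(Z_n)=\Phi(f)+O(\varepsilon(f))$ for the stated strategy. Lemmas 3 and 4 complete the proof. □

The same argument works one level lower, where it gives the term after the limit value of (Renault, 2014).

**Theorem 2.** For all weights $f_n\ge0$ with $\sum_nf_n=1$,

$$\sup_\sigma\sum_nf_nE^\sigma r(Z_n)=\eta^*+\max_{\pi_0,\pi_1,\ldots\in D_{-1}}\sum_jx_jP_{\pi_0}^*\cdots P_{\pi_{j-1}}^*g_{\pi_j}+O(\varepsilon(f)).$$

*Proof.* Put $\tilde c(i,a)=r(i,a)-\eta^*(i)$. By (7),

$$\sum_nf_nE^\sigma r(Z_n)-\eta^*=E^\sigma\sum_n\big[f_n\tilde c(Z_n)-q_n\alpha(Z_n)\big].$$

This is the right side of (6) with $(c,\beta,\alpha)$ replaced by $(\tilde c,\alpha,0)$. The numbers $Q_n$ do not occur, so no finite mean is needed.

Now call a pair conserving when $\alpha=0$. A conserving policy has $P_d^*\tilde c_d=\eta_d-\eta^*\le0$. Every gain-optimal policy is conserving, and its bias for $\tilde c$ is $g_d$. Thus Lemma 1 holds with $(\tilde c,D_{-1},g_d)$ in place of $(c,D_0,w_d)$. By (3), $\tilde c\le g^*-P_ag^*$ on conserving pairs, with equality under $\hat d$, so $g^*$ can replace $\hat w$ in Lemma 4. The proofs of Lemmas 2, 4, 5 and 6 and of Theorem 1 use nothing else about these objects, and they apply unchanged. □

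## 5. THE LOSS OF A BIAS-OPTIMAL POLICY

Define

$$\kappa=R_0w^*=\max_{d\in D_0}P_d^*(w^*-w_d)\ge0,$$

and let $d^\circ$ attain this maximum. Among the bias-optimal policies, $d^\circ$ has the offset that falls furthest below $w^*$ in steady state.

**Theorem 3.** (a) Every $d\in D_0$ has $V^d=m\eta^*+g^*+f_0w_d+O(\varepsilon(f))$.

(b) We have $0\le\Phi(f)-f_0w^*\le\rho(f)\kappa$. Consequently,

$$V^*-V^{d^*}\le\rho(f)\kappa+K\varepsilon(f)e.$$

(c) If $f$ is unimodal and $f_0=0$, then $\Phi(f)=\rho(f)\kappa=(\max_nf_n)\kappa$. Using $d^\circ$ before the last mode and $d^*$ from then on is within $K\varepsilon(f)$ of optimal.

(d) Let $f$ be as in (c). For every strategy $\sigma$ and state $i$ there is an integer $k\ge0$ such that, under the horizon $\tau+k$,

$$V^*(i)-V^\sigma(i)\ge\rho(f)\kappa(i)-K\varepsilon(f).$$

*Proof.* (a) By (6) and summation by parts,

$$V^d-m\eta^*-g^*=f_0w_d+\sum_n\Delta f_nP_d^{n+1}w_d.$$

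The sum is $O(\varepsilon(f))$, by the argument following (13).

(b) We claim that for $x,y,b\ge0$,

$$xw^*\le R_x(yw^*+b\kappa)\le xw^*+\big(b+(y-x)^+\big)\kappa.$$

The left inequality follows by choosing $d^*$ in (8). By Lemma 5(a), $w^*$ is $1$-excessive, $\kappa$ is $0$-excessive, and $\theta\kappa\ge\theta w^*\ge0$ on $\Theta$. So the vector on the right is $x$-excessive, and its $\theta$-mean is at least that of $yw^*+b\kappa$. Lemma 5(a) then gives the right inequality. Iterate the claim backward from $R_{f_k}0=f_kw^*$ and let $k\to\infty$. The loss bound follows from (a) and Theorem 1.

(c) The turning points are $0$ and the last mode. With $y=\max_nf_n$, (15) gives $\Phi(f)=R_0(yw^*)=y\kappa$. Now apply Theorem 1.

(d) The distribution of $\tau+k$ satisfies the hypothesis of (c) and has the same maximum as $f$. Its absolute second differences sum to at most $\varepsilon(f)+|\Delta f_0|\le2\varepsilon(f)$. Hence, under this horizon,

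$$V^*-(m+k)\eta^*-g^*=\rho(f)\kappa+O(\varepsilon(f)). \tag{18}$$

Let $\bar f$ be the average of these distributions over $0\le k<l$. With $f$ extended by zero, $\Delta\bar f_n=(f_{n+1}-f_{n+1-l})/l$. So $\sum_n|\Delta\bar f_n|\le2/l$ and $\varepsilon(\bar f)\le4/l$.

The total reward of $\sigma$ and the mean horizon are both linear in the distribution. By (14) and (16) for $\bar f$, the average over $k<l$ of $V^\sigma(i)-(m+k)\eta^*(i)-g^*(i)$ is at most $K/l$. Choose $l\ge1/\varepsilon(f)$, take a $k$ whose term does not exceed the average, and compare with (18). □

By (b) and (d), $d^*$ is minimax over the delays of $f$, among all strategies and up to $O(\varepsilon(f))$. Thus $\rho(f)\kappa$ is the value of knowing where the distribution lies.

**Corollary 1.** If $\tau$ is Poisson with mean $N\ge1$, then

$$V^*=N\eta^*+g^*+\frac{\kappa}{\sqrt{2\pi N}}+O(1/N),$$

whereas every bias-optimal policy earns $N\eta^*+g^*+O(1/N)$.

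*Proof.* For $n\ge2$ we have $\Delta^2f_{n-2}=f_n[(n-N)^2-n]/N^2$, so $\varepsilon(f)\le2/N$. The distribution is unimodal with $f_0=e^{-N}$, and Stirling's formula gives $y=\max_nf_n=(2\pi N)^{-1/2}+O(1/N)$. By (15) and (9), $\Phi(f)=R_{f_0}(yw^*)=y\kappa+O(e^{-N})$. Apply Theorems 1 and 3(a). □

*Example 1.* In the example of Section 1, the loop is $1\to2\to3\to1$ with rewards $-1,2,-1$, and state 1 may idle with reward 0. Here

$$\eta^*=0,\qquad g^*=(0,1,-1)^T,\qquad w^*=(0,0,1)^T,\qquad\kappa=e/3.$$

This example also shows that the order of the error in (16) cannot be improved. For geometric $f$, idling is optimal and $V^*(2)=2q_0-q_1=1+\Delta f_0$. Since $\Phi(f)(2)=0$, the error at state 2 is exactly $|\Delta f_0|=\varepsilon(f)$.

*Example 2.* The upper bound on $\Phi(f)$ in Theorem 3(b) can be strict. In Example 1, replace the idle action by a move from state 1 to a new state 4, with reward 0. State 4 may idle with reward 0, or move to state 5 with reward $-1$. State 5 moves to state 1 with reward 1.

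Every action satisfies $r=g-P_ag$ for $g=(0,1,-1,0,1)^T$. The only possible recurrent class on which $g$ has nonzero mean is $\{1,4,5\}$, where the mean is positive. Hence $g^*=g$, the other three policies are bias optimal, and $w^*=(0,0,1,0,-1)^T$.

At state 4, the policy that enters the loop and stays there has $w_d(4)=-4/3$ and $P_d^*w^*(4)=1/3$. Both numbers are zero for the two policies that idle. If $f$ is unimodal with $f_0=x$ and maximum $y$, then

$$\Phi(f)(4)=\tfrac13(y-4x)^+,\qquad\text{while}\qquad\rho(f)\kappa(4)=\tfrac13(y-x).$$

So a rise contributes to the third term only when it exceeds a factor of four.

## 6. THE ERGODIC CASE

Suppose now that every $P_d$ is irreducible, with stationary distribution $\theta_d$. Then the threshold seen in Example 2 disappears, and two policies suffice for all horizons.

**Theorem 4.** In the ergodic case, $d^\circ$ has the smallest offset in $D_0$, the vector $\kappa=w^*-w_{d^\circ}$ is constant, and

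$$V^*=m\eta^*+g^*+f_0w^*+\rho(f)\kappa+O(\varepsilon(f)).$$

It is within $K\varepsilon(f)$ of optimal to use $d^\circ$ on the intervals $[n_j,n_{j+1})$ on which $f$ rises and $d^*$ on the others.

*Proof.* Let $d\in D_0$. Since $w^*$ is $1$-excessive, $w^*-w_d\ge P_d(w^*-w_d)$. All states are recurrent, so (1) gives

$$w^*-w_d=(\theta_dw^*)e.$$

This vector is smallest for $d^*$, where it is zero. It is largest for $d^\circ$, where it is $\kappa$. For $F=yw^*+b\kappa$ we obtain

$$xw_d+P_d^*F=xw^*+b\kappa+(y-x)(\theta_dw^*)e.$$

The maximum is attained by $d^\circ$ if $y\ge x$ and by $d^*$ if $y\le x$. It equals $xw^*+(b+(y-x)^+)\kappa$. Iteration gives

$$\Phi_n=f_nw^*+\kappa\sum_{k\ge n}(\Delta f_k)^+,$$

and Theorem 1 applies. □

*Example 3.* Ergodicity does not force $\kappa=0$. Let state 3 move to state 2 with reward 12, and let state 2 move to state 1 with reward $-4$. State 1 has two actions, with transition rows $(0,\frac12,\frac12)$ and $(\frac12,\frac14,\frac14)$ and rewards $-2$ and $-1$.

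The stationary distributions are $(2,2,1)/5$ and $(4,2,1)/7$. Both policies have gain 0 and bias $(0,-4,8)^T$. Their offsets are $(0,4,-4)^T-\frac45e$ and $(0,4,-4)^T-\frac47e$, so $\kappa=\frac8{35}e$.

## 7. CONCLUSION

Bias-optimal policies have vanishing loss whenever $\sum_n|\Delta f_n|\to0$, whatever the shape of the horizon distribution. The next classical criterion, maximizing the bias offset, depends on that shape. It gives the correct third term when $f$ is nonincreasing, and in the ergodic case it must be reversed while $f$ rises. Formula (17) gives the third term in general.

Like bias optimality itself, this effect concerns ties: $\kappa=0$ when the bias-optimal policy is unique. The leading order of the loss when $\kappa=0$ remains to be determined. So does the third term for distributions with jumps, such as the uniform one, for which $\varepsilon(f)$ can be as large as $\Phi(f)$.
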